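\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Efficiency in Bayesian Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient aggressive active learners are known to compete with the best querying strategy only up to a factor of the dimension $d$. We show that this factor is unavoidable, even on average over noiseless linear separators drawn from a standard Gaussian. A variant of diameter-based active learning nearly matches the error of the best $k$-query strategy using $\tilde O(dk)$ labels. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner can always come close to that error using $d^{1-\eta}k+\mathrm{poly}(d)$ labels, for any $\eta>0$.
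\end{abstract}

\section{Introduction}

How many labels an active learner needs depends heavily on its pool of unlabeled points. Some pools permit a binary search, while on others nothing improves on random querying. A natural goal is therefore an efficient learner that, on every pool, does about as well as the best strategy for that pool.

The known approaches miss this goal by the same factor. The splitting index $\rho$ of Dasgupta~\cite{D05} places the label complexity between $1/\rho$ and roughly $d/\rho$, where $d$ is the VC dimension. The diameter-based algorithm (DBAL) of Tosh and Dasgupta~\cite{TD17} makes splitting efficient whenever a prior, restricted to the version space, can be sampled. If the target is drawn from that prior, it also uses roughly $d/\rho$ labels~\cite{TH20}. In high dimension, this overhead can cancel the whole benefit of choosing queries.

One might blame myopia: DBAL looks one query ahead, and a learner that plans further could do better. The most promising place to look for such a learner is the leading example of~\cite{TD17}, linear separators under a Gaussian prior. Suppose that there is no noise and that the target really is drawn from the prior. Then a consistent classifier can be found by linear programming, every posterior is log-concave, and any proposed strategy can be evaluated by simulation. The only remaining difficulty is deciding what to ask.

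We show that this difficulty alone accounts for the factor of $d$. Suppose some strategy reaches expected error $\epsilon$ with $k$ queries. With a new stopping rule, DBAL reaches error $1.01\epsilon$ with $\tilde O(dk)$ queries (Theorem~\ref{thm:upper}). Our main result, Theorem~\ref{thm:lower}, is that no polynomial-time learner can reduce this to $d^{1-\eta}k$ unless $\mathrm{NP}=\mathrm{RP}$. The loss is multiplicative: the result still holds if the learner is given any polynomial in $d$ of extra labels, and if its error may exceed $\epsilon$ by any polynomial factor in $d$. Under the randomized exponential time hypothesis, the ratio $d$ is optimal up to logarithmic factors.

The class and the prior are fixed, so a reduction can choose only the pool. Given a Boolean formula, we build a pool that works roughly as follows.
\begin{itemize}
\item Nearly all of its points depend on a few coordinates of the target, the \emph{secret}. These points are positive so rarely that querying them is useless.
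\item The other points use further coordinates of the target as a random hash function. A learner can recover the secret by hashing an assignment and then showing, clause by clause, that this assignment satisfies the formula.
\item Without a satisfying assignment the learner needs a hash collision, and finding one takes nearly $d$ evaluations.
\item Each evaluation requires finding a rare positive label. We control how rare, which produces a gap of nearly $d$ at every polynomial scale of $k$.
\end{itemize}

\section{Related work}

Earlier results bear on ours in three ways.

The first group gives competitive upper bounds. For a finite class $\HH$, greedily shrinking the mass of the version space identifies the target with logarithmic overhead~\cite{KPB99,D04,LLM20}. Golovin, Krause and Ray~\cite{GKR10} cut weighted pairs of hypotheses in order to identify an equivalence class, and Price and Zhou~\cite{PZ23} obtain overhead $O(\log|\HH|)$ in the agnostic setting. These algorithms enumerate $\HH$. For linear separators, Gonen, Sabato and Shalev-Shwartz~\cite{GSS13} label the entire pool in polynomial time, with overhead $d$ times the logarithm of the inverse margin. Our upper bound is a modest addition to this group. It uses the potential function of~\cite{TD17}, and it is close to the Bayesian analysis of Tosh and Hsu~\cite{TH20}, which is stated in terms of the average splitting index.

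The second group gives hardness results. Reductions from set cover show that an overhead of order $\log|\HH|$ is needed, both for exact identification under a nonuniform prior~\cite{CPRAM07} and for learning with very small error and failure probability~\cite{PZ23}. These are the closest results to ours that we know of. In them the reduction designs the hypothesis class and lists it explicitly, and the gap is logarithmic in the input size. Here the class and prior are the standard ones, and the gap is polynomial in the input size. Our pools are necessarily unusual, since linear separators can be learned efficiently with few labels under uniform or log-concave data~\cite{FSST97,BL13}.

The third group supplies ingredients. Chaining a hash function is due to Merkle and Damg{\aa}rd~\cite{M89,Dam89}, and committing to a witness by its hash follows Kilian~\cite{K92}. Hiding a secret in differences along the edges of a graph is the standard linear scheme for connectivity; see~\cite{KW93}. Charging for an operation by a search is the proof of work of Dwork and Naor~\cite{DN92}. Together these act like witness encryption~\cite{GGSW13} against an adversary with few queries, although we make no cryptographic assumption. Lemma~\ref{lem:tickets} adapts an idea of Diakonikolas, Kane and Ma~\cite{DKM24}, who showed that rare labels are hard to find in a nearly orthogonal pool.

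\section{Preliminaries}

A \emph{pool} $X$ is a list of $n\ge2$ points, and $\D$ is the uniform distribution on it. For labelings $f,h$ of $X$, write $\dist(f,h)=\Pr_{x\sim\D}(f(x)\ne h(x))$. The target $h^*$ is drawn from a prior $\pi$ on a class $\HH$. In the \emph{Gaussian model}, $X\subset\R^d$, the prior draws $w\sim N(0,I_d)$, and $x$ is labeled $+$ if $\ip wx\ge0$ and $-$ otherwise. This is equivalent to the uniform prior on the sphere.

\subsection{Policies and Learners}

A \emph{policy with budget $k$} adaptively queries at most $k$ points of $X$ and then outputs any labeling $f$. Its \emph{risk} is $\E[\dist(f,h^*)]$. Let $R^*_X(k)$ be the least risk of such a policy. It is attained by a deterministic one.

An \emph{efficient learner} for the Gaussian model is a randomized algorithm that receives a rational pool $X$, an integer $1\le k\le n$ and a number $0<\epsilon<1$, with the promise that $R_X^*(k)\le\epsilon$. It makes queries and outputs a labeling, in time polynomial in the input length and $1/\epsilon$.

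\subsection{Average Diameter and the Best Policy}

For a version space $V$, let $\pi|_V$ be the prior conditioned on $V$, and let $V_x^\pm$ be the hypotheses in $V$ that give $x$ the label $\pm$. For $U\subset V$ put
\[
\Lambda_V(U)=\E_{h,h'\sim\pi|_V}\big[\mathbf 1(h,h'\in U)\,\dist(h,h')\big].
\]
The \emph{average diameter} of~\cite{TD17} is $\Phi(V)=\Lambda_V(V)$. Define
\[
\gain_V(x)=\Phi(V)-\max\{\Lambda_V(V_x^+),\Lambda_V(V_x^-)\}.
\]
In their terminology, $x$ \emph{$\rho$-average splits} $V$ when $\gain_V(x)\ge\rho\,\Phi(V)$. Querying such a point multiplies the potential $\pi(V)^2\Phi(V)$ by at most $1-\rho$.

Let $R(V)$ be the risk of the majority vote of $\pi|_V$ when the target is drawn from $\pi|_V$. The next lemma says that if no single query has much gain, then no short policy can improve much on this vote.

\begin{lemma}\label{lem:gain}
We have $\Phi(V)\le2R(V)$. If a deterministic policy with budget $k$ has risk $r(V)$ under $\pi|_V$, then
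\[
R(V)\ \le\ r(V)+k\max_{x\in X}\gain_V(x).
\]
\end{lemma}
\begin{proof}
Let $p_x,q_x$ be the masses of $V_x^+,V_x^-$ under $\pi|_V$. Then $\Phi(V)=2\E_x[p_xq_x]$ and $R(V)=\E_x\min(p_x,q_x)$, which gives the first claim.

Run the policy, answering each query $x$ with the label whose side has the larger $\Lambda_V$. Let $U$ be the set of hypotheses in $V$ consistent with these answers. A union bound over the queries gives
\[
\Phi(V)-\Lambda_V(U)\le k\max_x\gain_V(x).
\]
Let $p'_x\le p_x$ and $q'_x\le q_x$ be the masses of $U_x^+,U_x^-$ under $\pi|_V$. Since $p'_xq'_x\le\min(p'_x,q'_x)\max(p_x,q_x)$ and $\max(p_x,q_x)\ge1/2$,
\[
\Phi(V)-\Lambda_V(U)=2\E_x[p_xq_x-p'_xq'_x]\ \ge\ R(V)-\E_x\min(p'_x,q'_x).
\]
The policy has the same output for all targets in $U$, so $r(V)\ge\E_x\min(p'_x,q'_x)$.
\end{proof}

\subsection{Gaussian Vectors}

We use three standard estimates, the last of which is from~\cite{DS01}.
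\begin{itemize}
\item[(G1)] For $x\ge1$, the standard normal tail $\Psi$ satisfies $e^{-x^2/2}/(6x)\le\Psi(x)\le e^{-x^2/2}/x$.
\item[(G2)] $\Pr(\chi_r^2\ge rx)\le(xe^{1-x})^{r/2}$ for $x\ge1$, and $\Pr(|\chi_r^2-r|\ge rx)\le2e^{-rx^2/8}$ for $0<x<1$.
\item[(G3)] A $p\times r$ matrix with $r\le p$ and independent $N(0,1/p)$ entries has all its singular values within $\sqrt{r/p}+x$ of $1$, except with probability $2e^{-px^2/2}$.
\end{itemize}
We also need the following well-known fact, whose proof is in the appendix.

\begin{lemma}\label{lem:adaptive}
Let $g$ be a standard Gaussian vector. Suppose we read $\ip{a_1}g,\dots,\ip{a_r}g$, where each $a_i$ is a function of the earlier readings and may be zero. Let $\Pi$ be the projection onto the span of the $a_i$. Given the readings, $g$ has law $N(\Pi g,I-\Pi)$. Moreover, $\|\Pi g\|^2$ is stochastically dominated by $\chi_r^2$.
\end{lemma}

\section{A Competitive Algorithm}

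DBAL continues until the average diameter is small. A policy with small risk need not achieve this on every branch, so we instead stop when no query is worth its cost. Suppose $\HH$ induces at most $M$ labelings of $X$. For $0<\gamma\le1$, set
\[
\rho=\frac{\gamma}{20k},\qquad K=1+\left\lceil\frac1\rho\ln\frac{16M^2}{\rho\gamma^2\epsilon^3}\right\rceil .
\]
Start with $V=\HH$ and repeat the following at most $K$ times.
\begin{enumerate}
\item Using pairs drawn from $\pi|_V$, estimate $\Phi(V)$ and every $\gain_V(x)$ to within $\rho\epsilon/2$.
\item If some $x$ has $\widehat{\gain}_V(x)\ge\rho(\widehat\Phi(V)+2\epsilon)$, query it and update $V$. Otherwise stop.
\end{enumerate}
Finally, estimate each $\pi|_V(V_x^+)$ to within $\gamma\epsilon/16$ and output the estimated majority vote.

\begin{theorem}\label{thm:upper}
If $R^*_X(k)\le\epsilon$, this algorithm has risk at most $(1+\gamma)\epsilon$. In the Gaussian model it runs in time polynomial in the input length and $1/(\gamma\epsilon)$, and the number of labels it requests is
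\[
O\left(\frac k\gamma\left(d\log n+\log\frac1{\gamma\epsilon}\right)\right).
\]
\end{theorem}
\begin{proof}
By Hoeffding's inequality, polynomially many samples make all the estimates accurate except with probability $\gamma\epsilon/8$. Suppose they are accurate. Then every queried point has $\gain_V(x)\ge\rho(\Phi(V)+\epsilon)$. If the algorithm stops in step 2, every point has $\gain_V(x)\le\rho(\Phi(V)+3\epsilon)$.

Suppose the $K$-th query is made, from version space $V$. Then $\Phi(V)\ge\gain_V(x)\ge\rho\epsilon$ and $\pi(V)^2\Phi(V)\le e^{-\rho(K-1)}$, so $\pi(V)\le\gamma\epsilon/(4M)$. The target's labeling of $X$ then has at most this much prior mass. That event has probability at most $\gamma\epsilon/4$.

Otherwise the algorithm stops in step 2. Lemma~\ref{lem:gain}, applied to an optimal policy, gives
\[
(1-0.1\gamma)R(V)\le r(V)+0.15\gamma\epsilon .
\]
Given the algorithm's history the target has law $\pi|_V$, so $\E[r(V)]=R_X^*(k)\le\epsilon$. This case therefore contributes at most $(1+0.3\gamma)\epsilon$ to the risk, plus $\gamma\epsilon/8$ for estimating the vote. The total is at most $(1+0.8\gamma)\epsilon$.

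In the Gaussian model, Sauer's lemma lets us take $M=(n+1)^d$. Almost surely $V$ is a rational cone with nonempty interior, and linear programming finds inside it a ball near the origin whose radius $r$ has $\log(1/r)$ polynomial in the input length. After truncating $V$ to a ball of polynomial radius, log-concave sampling~\cite{LV07} produces a draw within total variation distance $\delta$ of $\pi|_V$, in time polynomial in the input length and $1/\delta$. We choose $\delta$ so that these errors sum to at most $\gamma\epsilon/8$.
\end{proof}

\section{A Matching Lower Bound}

The randomized exponential time hypothesis (rETH) says that, for some $c>0$, no bounded-error algorithm decides 3SAT on $N$ variables in time $O(2^{cN})$. By the sparsification lemma~\cite{IPZ01}, it also rules out time $2^{o(N)}$ for formulas with $N$ variables and $N$ clauses.

\begin{theorem}\label{thm:lower}
Fix $0<\eta<1$ and an integer $C\ge1$. The following hold in the Gaussian model.
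\begin{itemize}
\item[(a)] Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner always achieves risk $d^C\epsilon$ using $(d^{1-\eta}k+d^C)\log^C(n/\epsilon)$ labels.
\item[(b)] Under rETH, no efficient learner always achieves risk $C\epsilon$ using $dk/\log^{25}d+d^C$ labels.
\end{itemize}
Both parts hold even for instances in which $d$ is large and $n$ and $1/\epsilon$ are polynomial in $d$.
\end{theorem}

Both parts come from one reduction, proved in Section~\ref{sec:proof}. Its parameter $t$ is roughly the dimension, $B$ is roughly the cost of the best policy, and $1/P$ is roughly the error at stake.

\begin{lemma}\label{lem:reduction}
There are a constant $P_0$ and a randomized algorithm with the following behavior. The input is a 3CNF formula $\varphi$ with $N\ge2$ variables and $N$ clauses, a number $0<\zeta\le1$, and integers $t\ge1$, $B\ge100$ and $P\ge\max(N,tB,P_0)$. Write $L=\ln P$. In time $P^{O(1)}$ the algorithm outputs a rational pool $X$ of more than $P^4$ points, in dimension $t\le d\le2tL^8$, such that with probability at least $0.9$:
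\begin{itemize}
\item[(a)] if $\varphi$ is satisfiable, then $R_X^*(\lfloor N^2B^{1+\zeta}L^6\rfloor)\le L/P^{1+\zeta}$;
\item[(b)] if $\varphi$ is unsatisfiable, then $R_X^*(\lfloor tB/L\rfloor)\ge1/(PL^3)$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By padding, assume that $\varphi$ has $N$ variables and $N$ clauses, with $N$ large. Apply Lemma~\ref{lem:reduction}, and give the learner $k=\lfloor N^2B^{1+\zeta}L^6\rfloor$ and $\epsilon=L/P^{1+\zeta}$, rounded up slightly. We will choose parameters so that the learner's promised label count is at most $tB/L$ and its promised risk is at most $1/(2PL^3)$.

This suffices to decide $\varphi$. Cut the learner off, with an arbitrary output, if it exceeds its time bound or $\lfloor tB/L\rfloor$ queries. Its risk is then at most $1/(2PL^3)$ in case (a) of the lemma, and at least $1/(PL^3)$ in case (b). We can tell these cases apart by simulating it on $P^{O(1)}$ independent Gaussian targets.

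For part (a) of the theorem, take
\[
t=N^{\lceil8/\eta\rceil},\qquad B=t^{C+1},\qquad\zeta=\frac{\eta}{4(C+1)},\qquad P=t^{\lceil(C+2)/\zeta\rceil}.
\]
Then $d=t^{1+o(1)}$ and $k\le Bt^{\eta/2+o(1)}$. The label count is at most $Bt^{1-\eta/2+o(1)}$ and the risk is at most $t^{-2+o(1)}/P$, as required. Since $P$ is polynomial in $N$, we get $\mathrm{NP}\subset\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$~\cite{Ko82}.

For part (b), take
\[
t=2^{\lceil\sqrt N\rceil},\qquad B=t^C,\qquad P=tB,\qquad\zeta=\frac{5\ln L}{L}.
\]
Now $N\le L^2$, $B^\zeta\le P^\zeta=L^5$ and $\log d=\Theta(L)$. Hence $k\le BL^{15}$ and $dk\le2tBL^{23}$. The label count is $O(tB/L^2)$ and the risk is $O(1/(PL^4))$, as required. The running time is $2^{O(\sqrt N)}$, contradicting rETH.
\end{proof}

\paragraph{Remark 1:} Lemma~\ref{lem:reduction} concerns the optimal policy itself. It therefore also shows that, unless $\mathrm{NP}=\mathrm{RP}$, no efficiently computable substitute for the splitting index approximates the Bayesian label complexity $\min\{k:R_X^*(k)\le\epsilon\}$ to within a factor of $d^{1-\eta}$.

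\paragraph{Remark 2:} Taking $B=100$ in the proof of (b) gives $k=O(L^{10})$ and $tB/L=\Theta(1/(\epsilon L^5))$. So under rETH, no efficient learner can guarantee risk $\epsilon$ with $1/(\epsilon\log^6(1/\epsilon))$ labels, even on pools where $O(\log^{10}(1/\epsilon))$ labels suffice. An exponential saving can exist and yet be computationally out of reach.

\section{Proof of Lemma~\ref{lem:reduction}}\label{sec:proof}

In this section, asymptotic notation refers to $P\to\infty$ and is uniform in all other parameters. Inequalities are asserted for $P\ge P_0$. Set
\[
m=\lceil L^4\rceil,\qquad Q=P^4,\qquad J=\lceil B^{1+\zeta}L^3\rceil,\qquad\theta=\sqrt{2\ln B},\qquad\lambda=\sqrt{2L}.
\]
Note that $9<\theta^2\le2L$. We work with real coordinates and round them at the end.

\subsection{A Graph That Checks the Formula}

Let $\Gamma=Q^{-1}\Z\cap[-Q,Q]$. A \emph{cell} is a triple $(i,c,\beta)$ with $1\le i\le N$, $c\in\Gamma$ and $\beta\in\{0,1\}$. The target will define a hash function from cells to $\Gamma$. To hash an assignment $\beta_1,\dots,\beta_N$, one starts from $c_0=0$ and lets $c_i$ be the hash of $(i,c_{i-1},\beta_i)$.

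We build a directed multigraph $G$ with a source $s$ and a sink $s'$. For each $c^*\in\Gamma$ it has a \emph{branch}, with junctions
\[
s=v_{c^*,0},\ v_{c^*,1},\ \dots,\ v_{c^*,N}=s'.
\]
For each literal of the $\ell$-th clause, this branch has a \emph{lane} with layers $0,\dots,N$. Layer $0$ consists of $v_{c^*,\ell-1}$, which has value $0$ in this lane. Layer $N$ consists of $v_{c^*,\ell}$, which has value $c^*$ in this lane. Every other layer has one new vertex for each value in $\Gamma$.

Take a vertex of value $c$ in layer $i-1$ and a vertex of value $c'$ in layer $i$. For each bit $\beta$ such that setting variable $i$ to $\beta$ does not falsify the lane's literal, join them by an edge $e$. This edge has \emph{cell} $\alpha_e=(i,c,\beta)$ and \emph{claim} $c_e=c'$. We write $e^-$ and $e^+$ for its tail and head.

A set of edges is \emph{collision-free} if any two of its edges with the same claim have the same cell.

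\begin{lemma}\label{lem:graph}
\begin{itemize}
\item[(a)] Suppose $\beta_1,\dots,\beta_N$ satisfies $\varphi$, and let $c_0=0$ and $c_1,\dots,c_N\in\Gamma$. There is a directed path of $N^2$ edges from $s$ to $s'$ whose pairs $(\alpha_e,c_e)$ are exactly the pairs $((i,c_{i-1},\beta_i),c_i)$ for $1\le i\le N$.
\item[(b)] If $\varphi$ is unsatisfiable, no collision-free set of edges connects $s$ to $s'$, even ignoring directions.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), use the branch $c^*=c_N$, and for each clause use the lane of a true literal.

For (b), suppose there is a simple collision-free path from $s$ to $s'$. Branches meet only at $s$ and $s'$, and lanes meet only at junctions. So the path stays in one branch $c^*$ and crosses one lane of each clause. Within a lane, two of its edges with the same head have the same claim and hence the same cell, so they are the same edge. The path thus cannot step up a layer and then down, and it crosses each lane using one edge per layer.

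The last edges of these crossings all claim $c^*$, so they share a cell $(N,c_{N-1},\beta_N)$. The preceding edges then all claim $c_{N-1}$, so they too share a cell, and so on. All the crossings therefore use one assignment $\beta_1,\dots,\beta_N$. This assignment makes a literal of every clause true, a contradiction.
\end{proof}

\subsection{The Pool}

Give each edge of $G$ its own $J$ \emph{tickets}. For each ticket $\sigma$ of $e$ and each $g\in Q^{-3}\Z\cap[\theta,Q]$, create a new vertex $(\sigma,g)$, called a \emph{midpoint}. Join it to $e^-$ by a \emph{link} $(\sigma,g,0)$ and to $e^+$ by a link $(\sigma,g,1)$.

Assign an independent vector $a\sim N(0,I_{tm}/(tm))$ to every cell, every ticket, and every vertex other than $s$ and $s'$, midpoints included. We call these vectors \emph{atoms}. They are part of the pool's description and are known to any policy. Split the target into blocks,
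\[
w=(\omega,z,y,W,u)\in\R\times\R^{tm}\times\R^{tm}\times\R^{m\times tm}\times\R^m,
\]
so that $t\le d\le2tL^8$. The block $u$ is the secret. For tickets $\sigma$, cells $\alpha$ and vertices $v\ne s,s'$, define
\[
Z_\sigma=\frac{\ip{a_\sigma}z}{\omega},\qquad Y_\alpha=\frac{\ip{a_\alpha}y}{\omega},\qquad
\kappa(v)=\frac{Wa_v}{\omega},\qquad\kappa(s)=0,\qquad\kappa(s')=\frac{u}{Q\omega}.
\]
Here $Y_\alpha$ is the hash of $\alpha$ before rounding, and $\kappa(v)\in\R^m$ is the \emph{key} of $v$. For a ticket $\sigma$ of $e$, put
\begin{align*}
S^0_\sigma&=Z_\sigma,&\Delta^0_{\sigma,g}&=\kappa(\sigma,g)-\kappa(e^-),\\
S^1_\sigma&=Z_\sigma+Q^{-2}(Y_{\alpha_e}-c_e),&\Delta^1_{\sigma,g}&=\kappa(e^+)-\kappa(\sigma,g).
\end{align*}
Write $\Delta[r]$ for the $r$-th coordinate of $\Delta$, with the convention $\Delta[0]=0$.

Each inequality below, once multiplied by $\omega$, takes the form $\ip wx\ge0$ for a vector $x$ that does not depend on $w$. We put that $x$ in the pool. When $\omega>0$, its label is $+$ exactly when the inequality holds.
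\begin{itemize}
\item \emph{Probes.} For each link $(\sigma,g,j)$, each $0\le r\le m$, and each $\vartheta\in Q^{-9}\Z$ with $|\vartheta-g|\le4Q^{-3}$, include
\begin{equation}\label{eq:probe}
S^j_\sigma+Q^{-5}\Delta^j_{\sigma,g}[r]\ \ge\ \vartheta .
\end{equation}
One further probe, the first coordinate vector, reveals the sign of $\omega$.
\item \emph{Bulk points.} These are $Q$ times as numerous as the probes. Each has an independent vector $b\sim N(0,I_m/m)$ and corresponds to $\ip bu/\omega\ge\lambda$.
\end{itemize}
The pool has $P^{O(1)}$ points, and the probes have total mass at most $1/Q$.

A probe reveals something about the keys only if $S_\sigma^j$ is close to $g$. Crossing an edge through a midpoint thus requires $Z_\sigma$ to be at least about $\theta$, which is rare. It also requires $S^0_\sigma\approx S^1_\sigma$, which says that the edge's claim is nearly correct.

Call $w$ \emph{bounded} if all the numbers $\ip az$ and $\ip ay$, and all coordinates of $Wa$ and $u$, are at most $P$ in absolute value, where $a$ ranges over the atoms. If every atom has norm at most $2$, this fails with probability at most $P^{O(1)}e^{-P^2/8}$. When $w$ is bounded and $\omega\ge P^{-2}$, we have
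\begin{equation}\label{eq:sizes}
|Z_\sigma|,\,|Y_\alpha|\le Q/2,\qquad|S^1_\sigma-S^0_\sigma|\le2/Q,\qquad Q^{-5}|\Delta^j_{\sigma,g}[r]|\le Q^{-4}.
\end{equation}

\subsection{Satisfiable Formulas}

Let $\theta^+$ be the least multiple of $1/Q$ that is at least $\theta+3/Q$. A ticket is \emph{winning} if $Z_\sigma\ge\theta^+$.

\begin{lemma}\label{lem:read}
Suppose $w$ is bounded and $\omega\ge P^{-2}$. Given an edge $e$, a procedure making $J+O(mL)$ queries either reports correctly that $e$ has no winning ticket, or finds $Y_{\alpha_e}$ to within $2Q^{-7}$. In the latter case, if $|Y_{\alpha_e}-c_e|\le1/Q$, it also finds each coordinate of $\kappa(e^+)-\kappa(e^-)$ to within $4Q^{-4}$.
\end{lemma}
\begin{proof}
One probe with $j=r=0$ tests whether a ticket is winning. Suppose $\sigma$ is. By \eqref{eq:sizes}, both $S_\sigma^0$ and $S_\sigma^1$ lie in $[\theta+1/Q,Q]$. As $g$ varies, the probes with $r=0$ offer every threshold in $Q^{-9}\Z\cap[\theta,Q]$. Binary search therefore finds both numbers to within $Q^{-9}$ using $O(L)$ queries. This gives $Y_{\alpha_e}=c_e+Q^2(S^1_\sigma-S^0_\sigma)$ to within $2Q^{-7}$.

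Next pick a midpoint $(\sigma,g)$ with $|g-Z_\sigma|\le Q^{-3}$. If $|Y_{\alpha_e}-c_e|\le1/Q$, then for all $j$ and $r$ the left side of \eqref{eq:probe} is within $2Q^{-3}+Q^{-4}$ of $g$. Binary search finds it to within $Q^{-9}$, which gives $\Delta^j_{\sigma,g}[r]$ to within $2Q^{-4}$. Finally, $\Delta^0_{\sigma,g}+\Delta^1_{\sigma,g}=\kappa(e^+)-\kappa(e^-)$.
\end{proof}

\begin{lemma}\label{lem:yes}
If $\varphi$ is satisfiable, then $\E_X\big[R^*_X(\lfloor N^2B^{1+\zeta}L^6\rfloor)\big]=O(P^{-1-\zeta})$.
\end{lemma}
\begin{proof}
Fix a satisfying assignment $\beta_1,\dots,\beta_N$. The policy first queries the sign of $\omega$. If this is negative, it negates all later answers and its output, thereby replacing $w$ by $-w$. So we may assume that $\omega$ is a standard normal conditioned to be positive.

Set $c_0=0$. For $i=1,\dots,N$, apply Lemma~\ref{lem:read} to any edge with cell $(i,c_{i-1},\beta_i)$; such an edge exists by Lemma~\ref{lem:graph}(a). Let $c_i$ be the point of $\Gamma$ nearest the estimated hash. Then apply Lemma~\ref{lem:read} to each edge of the path in Lemma~\ref{lem:graph}(a), and let $\hat u$ be $Q$ times the sum of the estimated key differences. Label a bulk point $+$ exactly when $\ip b{\hat u}\ge\lambda$. If some step finds no winning ticket or cannot be carried out, give up and label all bulk points $-$. The number of queries is at most $1+(N+N^2)(J+O(mL))\le N^2B^{1+\zeta}L^6$.

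We bound the probability of a mistake over the pool, the target and a random test point. By (G2), outside an event of probability $O(P^{-2})$, the test point is a bulk point, $w$ is bounded, and
\[
\omega\ge P^{-2},\qquad\|z\|^2\ge(1-1/L)tm,\qquad\|u\|^2\le(1+1/L)m .
\]
We count only mistakes made when these conditions hold. The test point's vector $b$ is independent of $w$ and of the policy's queries.

\emph{The policy finishes.} Every claim on the path is within $1/Q$ of the true hash, and the key differences sum to $u/(Q\omega)$. Hence $\|\hat u-u/\omega\|_\infty\le4N^2Q^{-3}\le Q^{-2}$. By Chebyshev's inequality over $b$, the event $|\ip b{\hat u-u/\omega}|>1/Q$ has probability at most $Q^{-2}$. Outside it, a mistake requires $|\ip bu/\omega-\lambda|\le1/Q$. This confines $\omega$, whose density is at most $1$, to an interval of length at most $|\ip bu|/Q$. So it has probability at most $\E|\ip bu|/Q\le1/Q$.

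\emph{The policy gives up and $\omega^2\le1+\zeta$.} Given $z$ and $\omega$, tickets are winning independently. Each wins with probability at least $\Psi(x)$, where
\[
x^2=\frac{(\theta^+)^2(1+\zeta)}{1-1/L}=(1+\zeta)\theta^2+O(1).
\]
By (G1) this is $\Omega(B^{-1-\zeta}L^{-1/2})$. The probability that some edge of $G$ has no winning ticket is thus at most $P^{O(1)}e^{-\Omega(L^{5/2})}\le P^{-2}$.

\emph{The policy gives up and $\omega^2>1+\zeta$.} A mistake now requires $\ip bu\ge\lambda\sqrt{1+\zeta}$. Given $u$, the left side is a centered normal with variance at most $1+1/L$. So the probability is at most $\exp(-L(1+\zeta)/(1+1/L))\le e^2P^{-1-\zeta}$.
\end{proof}

\subsection{Unsatisfiable Formulas}

For a given $\omega>0$, let $F(u)$ be the set of bulk points with $\ip bu\ge\lambda\omega$. Call the construction \emph{regular} if the following hold for all $\omega\in[1-1/L,1]$.
\begin{itemize}
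\item[(R1)] The Gram matrix of any $24t$ or fewer distinct atoms has its eigenvalues in $[1-1/L,1+1/L]$.
\item[(R2)] Each bulk point lies in $F(u)$ with probability at most $1/P$ over $u\sim N(0,I_m)$.
\item[(R3)] $\D(F(u))\ge1/(PL)$ whenever $\|u\|^2\ge(1-1/L)m$.
\end{itemize}
The next lemma is routine and is proved in the appendix.

\begin{lemma}\label{lem:regular}
The construction is regular with probability $1-o(1)$.
\end{lemma}

Fix an unsatisfiable $\varphi$, a regular construction, a value $\omega\in[1-1/L,1]$, and a deterministic policy with budget $T=\lfloor tB/L\rfloor$. All probabilities are now over $z,y,W,u$.

A ticket is \emph{live} if $Z_\sigma\ge\theta-1/L$. A link $(\sigma,g,j)$ of a live ticket is \emph{open} if $|S^j_\sigma-g|\le5Q^{-3}$. A live ticket has at most $22$ open links, and they touch at most $24$ vertices.

We run the policy against a \emph{simulator} that looks at little of the target. It answers $+$ for the sign of $\omega$ and $-$ for every bulk point. The first time a probe of a ticket $\sigma$ is queried, it checks whether $\sigma$ is live. If not, it answers $-$ to all probes of $\sigma$. If so, we say that $\sigma$ is \emph{found}, and the simulator does the following, where $e$ is the edge of $\sigma$.
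\begin{enumerate}
\item It reads $Z_\sigma$. It aborts if $\sigma$ is the $t$-th ticket found.
\item It reads $Y_{\alpha_e}$. It aborts if this is within $20/Q$ of a value read earlier for a different cell.
\item It reads $\Delta^j_{\sigma,g}$ for every open link of $\sigma$.
\end{enumerate}
It then answers the probes of these open links according to \eqref{eq:probe}. For any other link $(\sigma,g,j)$ of $\sigma$, it answers with the sign of $S^j_\sigma-g$.

If $w$ is bounded, all the simulator's answers to probes are correct. Indeed, for a ticket that is not live, \eqref{eq:sizes} shows that the left side of \eqref{eq:probe} is below $\theta-1/L+2/Q+Q^{-4}<\vartheta$. For a link of a live ticket that is not open, $S^j_\sigma$ is more than $Q^{-3}$ away from all the link's thresholds, while the key term is at most $Q^{-4}$.

We now show that the simulator rarely aborts, and that it learns almost nothing about $u$. The first step needs care, because the policy may test far more than $d$ tickets.

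\begin{lemma}\label{lem:tickets}
The simulator aborts in step 1 with probability $o(1)$.
\end{lemma}
\begin{proof}
Fix $y,W,u$. For each set $I\subset\{1,\dots,T\}$ of size $t$, consider a modified run. At times outside $I$, any newly touched ticket is declared not live, without looking at $z$. At a time in $I$, if the query touches a new ticket $\sigma$, we read $Z_\sigma$ and proceed as the simulator does provided $\sigma$ is live. In any other case at a time in $I$, the run fails. The run succeeds if it finds $t$ tickets.

If the real simulator finds $t$ tickets, at the times in $I$, then the modified run for $I$ coincides with it and succeeds. So it is enough to sum the success probabilities over $I$.

A modified run depends on $z$ only through at most $t$ adaptive linear readings. Let $\Pi$ project onto the span of their atoms. On success, (R1) gives
\[
\|\Pi z\|^2\ \ge\ \frac{\sum_\sigma\ip{a_\sigma}z^2}{1+1/L}\ \ge\ t\,(1-3/L)(\theta-1/L)^2\ \ge\ t(\theta^2-7),
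\]
where we used $\theta^2\le2L$. By Lemma~\ref{lem:adaptive} and (G2), this has probability at most $(e^4\theta/B)^t$. There are at most $(eT/t)^t\le(eB/L)^t$ sets $I$. The total is at most $(e^5\sqrt{2/L})^t=o(1)$.
\end{proof}

\begin{lemma}\label{lem:collision}
The simulator aborts in step 2 with probability $o(1)$.
\end{lemma}
\begin{proof}
Fix $z,W,u$. The run depends on $y$ only through at most $t$ adaptive readings. By (R1), the atom of a new cell has squared distance at least $1/2$ from the span of the earlier ones. By Lemma~\ref{lem:adaptive}, and since $\omega\le1$, the new value $Y_\alpha$ is conditionally normal with variance at least $1/2$. Its density is then at most $1$, so it falls within $20/Q$ of an earlier value with probability at most $40t/Q$. The total is at most $40t^2/Q=o(1)$.
\end{proof}

Let $\T$ consist of $z$, $y$ and all the key differences read in step 3. It determines the simulated run, whether or not that run aborts.

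\begin{lemma}\label{lem:secret}
Let $u'\sim N(0,I_m)$ be independent of $\T$. The total variation distance between $(\T,u)$ and $(\T,u')$ is $o(1)$.
\end{lemma}
\begin{proof}
We first show that the links read in step 3 do not connect $s$ to $s'$. Say that an edge $e$ is \emph{crossed} if both links at one of its midpoints have been read. Then $|S^1_\sigma-S^0_\sigma|\le10Q^{-3}$, so $|Y_{\alpha_e}-c_e|\le10/Q$. Two crossed edges with the same claim and different cells would have caused an abort in step 2, before both could be crossed. Thus the crossed edges are collision-free. A simple path of links from $s$ to $s'$ uses both links at every midpoint it visits, so Lemma~\ref{lem:graph}(b) rules it out.

Let $\mathcal C$ be the component of $s'$ in the graph of links that were read. Then $s\notin\mathcal C$. In $\R^{tm+1}$, define $\hat a_s=0$, $\hat a_{s'}=(0,1/Q)$, and $\hat a_v=(a_v,0)$ for the other vertices. Reading a link between $v$ and $v'$ amounts to reading the inner product of $\hat a_v-\hat a_{v'}$ with each of the $m$ rows of the matrix $[W\ u]$.

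The links that were read touch at most $24t$ vertices. By (R1), there is a vector $\xi$ with $\|\xi\|^2\le48t/Q^2$ such that $\ip\xi{a_v}=\mathbf 1(v\in\mathcal C)/Q$ for each touched vertex $v\ne s,s'$; take the solution of least norm. It follows that
\[
\ip{(\xi,1)}{\hat a_v}=\mathbf 1(v\in\mathcal C)/Q
\]
for every touched vertex, including $s$ and $s'$. Each link that was read has both ends in $\mathcal C$ or neither. So $(\xi,1)$ is orthogonal to every direction that was read.

Condition on $z,y$ and apply Lemma~\ref{lem:adaptive} to $[W\ u]$. Given $\T$, the rows are independent Gaussians whose covariance is the projection onto a subspace containing $(\xi,1)$. The coordinates of $u$ are therefore independent normals, each with variance at least $1/(1+\|\xi\|^2)$. Comparing differential entropies bounds the mutual information:
\[
I(u;\T)\ \le\ \frac m2\ln\left(1+\frac{48t}{Q^2}\right)=o(1).
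\]
Pinsker's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:no}
If $\varphi$ is unsatisfiable and the construction is regular, then $R_X^*(T)\ge1/(10PL^2)$.
\end{lemma}
\begin{proof}
Let $A$ be the set of bulk points queried in the simulated run. Let $\hat F$ be the set of bulk points that its output labels $+$, taken to be empty after an abort. Both are functions of $\T$. Consider the three statements
\begin{equation}\label{eq:three}
A\cap F(u)=\emptyset,\qquad\D(\hat F\cap F(u))\le\D(\hat F)/2,\qquad\D(F(u))\ge\frac1{PL}.
\end{equation}
Suppose first that $u$ is replaced by the independent copy $u'$. By (R2), the first statement fails with probability at most $T/P\le1/L$. By (R2) and Markov's inequality, the second fails with probability at most $2/P$. By (R3) and (G2), the third fails with probability $o(1)$. Lemma~\ref{lem:secret} now shows that \eqref{eq:three} holds for $u$ itself with probability $1-o(1)$.

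With probability $1-o(1)$ it is also true that $w$ is bounded and, by Lemmas~\ref{lem:tickets} and~\ref{lem:collision}, that there is no abort. In that case every simulated answer is the true label, so the real run equals the simulated one. Its error is at least
\[
\D(F(u))+\D(\hat F)-2\D(\hat F\cap F(u))\ \ge\ \frac1{PL}.
\]
So for every $\omega\in[1-1/L,1]$ the conditional risk is at least $1/(2PL)$. This interval has probability at least $1/(5L)$.
\end{proof}

It remains to combine the two cases.

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Two vectors at angle $\delta$ receive different labels from a Gaussian target with probability less than $\delta$. Normalize the points and round their coordinates to $O(L)$ bits, so that each moves by an angle of at most $1/(nP^3)$. The labeling of the whole pool is then unchanged except with probability $P^{-3}$, so every value $R_X^*(k)$ changes by at most $P^{-3}$. Normal variables can be generated to the required precision, with negligible failure probability, in time $P^{O(1)}$.

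Part (a) now follows from Lemma~\ref{lem:yes} and Markov's inequality. Part (b) follows from Lemmas~\ref{lem:regular} and~\ref{lem:no}.
\end{proof}

\section*{Appendix: Proof Details}

\subsection*{Proof of Lemma~\ref{lem:adaptive}}

We use induction on the number of readings. Suppose that, given the first $i-1$ readings, $(I-\Pi_{i-1})g$ is a standard Gaussian on the orthogonal complement of their span. If $a_i$ lies in that span, the next reading reveals nothing new. Otherwise it is equivalent to reading $\ip qg$, where $q$ is the unit vector in the direction of $(I-\Pi_{i-1})a_i$. Conditionally, this reading is a standard normal and is independent of $(I-\Pi_i)g$, which proves the first claim. Each step increases $\|\Pi_ig\|^2$ either by zero or by the square of a conditionally standard normal. Adding an independent squared normal at each step of the first kind produces a $\chi_r^2$ variable that is at least $\|\Pi g\|^2$. \qed

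\subsection*{Proof of Lemma~\ref{lem:regular}}

For (R1), apply (G3) with $p=tm$, $r\le24t$ and $x=1/(4L)$. Since $\sqrt{r/p}\le5/L^2$, the singular values are within $1/(3L)$ of $1$, and so their squares are within $1/L$ of $1$. There are $P^{O(t)}$ sets of atoms to consider. The failure probability is thus at most $2\exp(O(tL)-tL^2/32)=o(1)$.

For (R2), it follows from (G2) that all bulk vectors have $\|b\|^2\le1+1/L$, except with probability $P^{O(1)}e^{-L^2/8}=o(1)$. Then $\lambda^2\omega^2/\|b\|^2\ge2L-6$, and (G1) gives
\[
\Pr_u(\ip bu\ge\lambda\omega)\le\frac{e^3}{P\sqrt{2L-6}}\le\frac1P .
\]

For (R3), fix $\omega$ and $u$ as in its statement. A fresh $b\sim N(0,I_m/m)$ satisfies $\ip bu\ge\lambda\omega$ with probability at least $\Psi(\sqrt{2L+4})=\Omega(1/(P\sqrt L))$. For $n'$ independent samples and a class of sets of VC dimension $v$, the expected largest difference between empirical and true mass is $O(\sqrt{v/n'})$~\cite[Theorem 8.3.23]{V18}. Halfspaces in $\R^m$ have $v=m+1$, and there are $n'\ge P^4$ bulk points. By Markov's inequality, the largest difference is at most $P^{-3/2}$ with probability $1-o(1)$. Bulk points make up more than half of the pool, so (R3) follows for all $\omega$ and $u$ at once. \qed

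\end{document}
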